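# Learning to Price and Bid with Unknown Smoothness under One-Sided Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** In many repeated auctions an action reveals payoffs on one side of it only. A seller who posts a reserve price can evaluate every higher reserve, and a bidder who is told the winning bid can evaluate every higher bid. The best action depends on a $d$-dimensional context, and the firm does not know how smoothly. We study this problem, with arbitrary contexts and losses, in three settings: (a) a fixed exploration budget, (b) unknown smoothness and an oblivious environment, (c) unknown smoothness and an environment that reacts to past actions. Our main result, for (b), is one polynomial-time algorithm that attains the full-information minimax regret, up to logarithmic factors, for all Hölder exponents $\alpha\le1$ and constants $L$ at once. Its regret is $\tilde O((LT)^{d/(d+\alpha)})$ for auction losses and $\tilde O(LT^{1-\alpha/d})$ for Lipschitz losses with $d\ge2\alpha$. In setting (c) such adaptation is impossible, and we determine its polynomial price.

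## 1 Introduction

A publisher selling impressions by second-price auction sets a reserve price after seeing the features of the visitor. From the revenue and the highest bid, it can compute what any higher reserve would have earned. It cannot in general evaluate a lower one. An advertiser in a first-price auction is in a similar position when only the winning bid is announced: it can evaluate higher bids, but not lower ones.

Both firms would like to compete with the best smooth rule from features to actions. How much to explore depends on the smoothness of that rule, which is not known in advance. With full information this is harmless, since one can run an algorithm for each degree of smoothness and aggregate them. With one-sided feedback an algorithm learns only if the actions played are informative enough for it. Training an algorithm meant for rough rules may then cost more than the entire regret allowed against smooth ones. Under bandit feedback this conflict is known to rule out adaptation.

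In this paper we ask whether one-sided feedback permits the full-information rates without knowledge of the smoothness. The answer depends on whether the environment reacts to the firm. Our contributions are the following.

1. We assign to each policy $g$ a size $S(g)$, on a single scale that captures all the Hölder classes. For a fixed rate $\eta$, we give an efficient algorithm whose regret is $\tilde O(S(g)/\eta+\eta T)$ for all $g$, with high probability, even in a reactive environment.

2. For oblivious environments, we give an algorithm with no smoothness parameter whose regret is $\tilde O(\sqrt{S(g)T})$ for every $g$. It matches the full-information lower bound on all the Hölder classes simultaneously. For Lipschitz policies it also improves the published rates, which are tuned to that class:

   | Losses | Previous bound [4] | This paper (optimal) |
   |---|---|---|
   | Semi-Lipschitz, including reserve prices | $T^{(d+1)/(d+2)}$ | $T^{d/(d+1)}$ |
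   | Lipschitz, $d\ge2$ | $T^{(d-1/3)/(d+2/3)}$ | $T^{(d-1)/d}$ |

3. For reactive environments, we determine the best trade-off between the regret against constant policies and the regret against a Hölder class. For example, with $d=2$ and semi-Lipschitz losses, regret $\sqrt T$ against constants forces regret $T^{3/4}$ against Lipschitz policies, instead of $T^{2/3}$.

We review related work in §2 and describe the model in §3. The three settings are treated in §4, §5 and §6. Proofs are in the appendices.

## 2 Literature Review

### 2.1 One-sided feedback and auctions

Cesa-Bianchi, Gentile and Mansour [5] learn a reserve price from i.i.d. bids. Cesa-Bianchi, Gaillard, Gentile and Gerchinovitz [4] introduced the adversarial contextual model studied here and proved the bounds in the table, without matching lower bounds. Their rate for Lipschitz losses is still the one quoted for this feedback by Eldowa and Gaillard [6]. The full-information rate $T^{(d-1)/d}$ is due to [12, 18].

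For first-price auctions, regret $\tilde O(\sqrt T)$ is known with censored feedback and i.i.d. competing bids [11]. It is also known with full information and adversarial bids, against Lipschitz policies [10]. Wang and Jiang [20] list the combination of adversarial bids and censoring as unresolved. Corollary 1 covers it.

Several ingredients of §4 have precedents. Chaining over policies is used in [4], and Han et al. [10] add a safe envelope policy to each node of the chain. Wang, Li and Talluri [19] under-price one product to keep observations on a second one arriving, and charge regret to the periods in which they arrive. Our Lemma 3 also balances a lowered action against the probability of an observation. We further use nested entropic regularization [16], a context-tree prior [22], and a logarithmic smoothing of estimates in the manner of [17].

### 2.2 Adaptation and model selection

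With full information one can adapt even to local regularity [13]. With bandit feedback, unknown smoothness has a polynomial cost for continuum-armed bandits [9, 14] and for contextual bandits under margin conditions [8]. General aggregation [1], tuned for regret $B$ on a simple class, turns a regret $R$ on a richer class into roughly $R^2/B$. Marinov and Zimmert [15], answering [7], showed that such a trade-off is unavoidable for general policy classes. They also proved one for switching policies against an adversary who responds to exploration. Our lower bound in §6 uses an adversary of that kind.

Randomly scheduled trial learners are a standard tool for non-stationary stochastic bandits [3, 21], and paying for exploration out of accumulated negative regret appears in [2]. The closest precedent for §5 that we know of is Zhang's work on switching bandits [23], where the rate of a main learner doubles once local subroutines have gained enough over it. Our phases follow the same principle. Here the trials occupy random regions of the context space, and the main learner is trained on separate periods, which keeps its mistakes independent of those regions.

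## 3 Model

There are $T\ge4$ periods. In period $t$ the learner sees a context $x_t\in[0,1]^d$, chooses $\hat y_t\in[0,1]$ and incurs the loss $\ell_t(\hat y_t)$, where $\ell_t:[0,1]\to[0,1]$. The environment is *oblivious* if all pairs $(x_t,\ell_t)$ are fixed in advance. It is *reactive* if $(x_t,\ell_t)$ may depend on $\hat y_1,\dots,\hat y_{t-1}$.

### 3.1 Assumptions

**Assumption 1 (Feedback).** Either the learner always observes $\ell_t$ on $[\hat y_t,1]$ (*upward feedback*), or it always observes $\ell_t$ on $[0,\hat y_t]$ (*downward feedback*).

**Assumption 2 (Losses).** Either all losses are *semi-Lipschitz*, meaning $\ell_t(y')\ge\ell_t(y)-(y'-y)$ for $y\le y'$, and we set $\kappa=1$; or all losses are $1$-Lipschitz, and we set $\kappa=2$.

Both assumptions hold throughout, and the learner knows which cases apply.

In a second-price auction with top bids $b_1\ge b_2$, the reserve $y$ has loss $1-\max(y,b_2)\mathbf 1\{y\le b_1\}$. This loss is semi-Lipschitz, and observing the revenue and $b_1$ gives upward feedback [4].

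In a first-price auction with value $v$ and highest competing bid $b'$, let action $y$ submit the bid $\min(1-y,v)$. Its loss is $1-(v-1+y)_+\mathbf 1\{1-y\ge b'\}$, which is semi-Lipschitz. A winner knows that higher bids also win, and a loser sees $b'$. The feedback is therefore downward.

### 3.2 Policies and their size

A policy is a map $g:[0,1]^d\to[0,1]$. For $\alpha\in(0,1]$, let $\mathcal H(\alpha,L)$ be the set of policies with $|f(x)-f(x')|\le L\|x-x'\|_\infty^\alpha$. We write $p=d/\alpha$, assume $1\le L\le T^{1/p}$, and set
$$\varepsilon_*=(L^p/T)^{1/\max(p+2-\kappa,\,2)}.$$

Let $D=\lceil\log_2T\rceil$. Halving the coordinates in turn gives a binary tree of *cells* of depths $0,\dots,D$. For a cell of depth $i$, its *level-$m$ subcells* are its subcells of depth $\min(i+\kappa m,D)$.

A cell is *regular* for $g$ if, for every $m\ge1$, the oscillation $\sup g-\inf g$ on each of its level-$m$ subcells is at most $2^{-m}$. The *size* $S(g)$ is the least number of regular cells that partition the cube, and is infinite if there is no such partition. The cells may have different depths, so a policy that is rough in one region pays only for that region.

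**Lemma 1 (Size of Hölder policies).** Let $f\in\mathcal H(\alpha,L)$.

(a) If $p\ge\kappa$ and $\varepsilon_*\le\varepsilon\le1$, there is $g$ with $0\le f-g\le2\varepsilon$ and $S(g)\le16L^p\varepsilon^{\kappa-p}$.

(b) For every $p$, there is $g$ with $0\le f-g\le2\varepsilon_*$ and $S(g)\le16T\varepsilon_*^2$.

### 3.3 Performance measure

The regret against $g$ is
$$\mathrm{Reg}_T(g)=\sum_{t=1}^T\big(\ell_t(\hat y_t)-\ell_t(g(x_t))\big).$$
If $0\le f-g\le2\varepsilon$, Assumption 2 gives $\mathrm{Reg}_T(f)\le\mathrm{Reg}_T(g)+2\varepsilon T$. The notation $\tilde O$ hides only absolute constants and powers of $\log T$. Our benchmark is the following lower bound.

**Proposition 1 (Full information).** Consider any algorithm, even one that knows $\alpha,L$ and observes each $\ell_t$ entirely. There are an oblivious environment and $f\in\mathcal H(\alpha,L)$ with $\mathbb E\,\mathrm{Reg}_T(f)\ge T\varepsilon_*/8$. For $\kappa=1$ this holds for each of the two auctions.

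## 4 Fixed Exploration Budget

We first fix a rate $\eta=2^{-M}$, with $1\le M\le D$. For use in §5, the algorithm also receives a *default action* $a_t\in[0,1]$ along with $x_t$. When no default is specified we take $a_t=0$.

For Lipschitz losses the reflection $y\mapsto1-y$ turns upward feedback into downward feedback and preserves regularity. We therefore treat upward feedback only for $\kappa=1$.

### 4.1 Algorithm

The algorithm builds an action from below in $M$ refinements, and sometimes omits the last ones. Under Assumption 2 this shading costs little. It also avoids upward jumps of the loss, and the saving pays for the variance of estimating those jumps.

**Codes.** Starting at the root, label each cell reached as *default*, *active* or *split*. The children of a split cell are labelled in turn, and cells of depth $D$ cannot be split. Then, for $m=1,\dots,M$, give a digit in $\{0,1,2,3\}$ to each level-$m$ subcell of each active cell.

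The result is a *code* $w$. Its prefix $w_m$ consists of the labels and the digits of levels at most $m$. The prior $\mu$ makes each choice uniformly and independently. For a distribution $q$ on codes, $q^m$ denotes the law of $w_m$.

In period $t$ a code proposes actions $Y_0=0,Y_1,\dots,Y_M$:

- If $x_t$ lies in a default cell, $Y_m=2^{-m}\lfloor2^ma_t\rfloor$.
- Otherwise $Y_m=\min(1,Y_{m-1}+2^{-m}e_m)$, where $e_m$ is the digit of the level-$m$ subcell containing $x_t$.

Thus $Y_m$ is a function of $w_m$, it is a multiple of $\eta$, and
$$0\le Y_m-Y_{m-1}\le3\cdot2^{-m}.\tag{1}$$
We omit the index $t$ when the period is clear.

**Increments.** For $z\in\{\eta,2\eta,\dots,1\}$ let $\nu(z)=\ell_t(z)-\ell_t(z-\eta)+\eta$. Then $\nu\ge0$ and $\sum_z\nu(z)\le2$. If $\kappa=2$, also $\nu\le2\eta$. For multiples $y$ of $\eta$,
$$\ell_t(y)=\ell_t(0)-y+\Psi_t(y),\qquad\Psi_t(y)=\sum_{z\le y}\nu(z).\tag{2}$$
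Such an action $y$ *reveals* $z$ if $y<z$ under upward feedback, or if $y\ge z$ under downward feedback. In that case $\nu(z)$ is observed.

**Quantiles.** Given the current distribution $q_t$ on codes, let $G_m(z)=q_t(Y_m\text{ reveals }z)$. For $u\in(0,1]$ define
$$y_m(u)=\begin{cases}\min\{y:q_t(Y_m\le y)\ge u\}&\text{(upward)},\\ \max\{y:q_t(Y_m\ge y)\ge u\}&\text{(downward)}.\end{cases}$$
Then $y_m(u)$ reveals $z$ exactly when $u\le G_m(z)$. Finally, set
$$\gamma_m=2^m\eta,\qquad\lambda_m=6\cdot2^{-\kappa m}/\eta.$$

> **Algorithm 1: Shaded Chaining with rate $\eta$.** In each period $t$:
>
> 1. Let $q_t$ minimize $\mathbb E_q\sum_{s<t}c_s+2\sum_{m=1}^M\lambda_m\mathrm{KL}(q^m\|\mu^m)$.
> 2. Draw independent uniform $U,V\in(0,1]$. Let $I$ be the number of $m\in\{1,\dots,M\}$ with $\gamma_m<UV$. Play $\hat y_t=y_I(U)$.
> 3. Let $\pi(z)$ be the probability that $\hat y_t$ reveals $z$. Set $\hat\nu(z)=\nu(z)/\pi(z)$ if it does, and $\hat\nu(z)=0$ otherwise.
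> 4. With $v_m$ from (3) or (4), set $c_t(w)=-Y_M+\sum_m\lambda_m\log(1+v_m/\lambda_m)$.

Under downward feedback we use
$$v_m=\sum_{z:\,Y_{m-1}<z\le Y_m}\hat\nu(z).\tag{3}$$

Under upward feedback, let $K=K(z)$ be the least index $K\ge0$ with $G_K(z)\le\gamma_{K+1}$. It exists because $\gamma_M=1$. We use
$$v_m=-\sum_z\hat\nu(z)H_m(z),\qquad H_m(z)=G_K(z)\left(\frac{\mathbf 1\{Y_m<z\}}{G_m(z)}-\frac{\mathbf 1\{Y_{m-1}<z\}}{G_{m-1}(z)}\right),\tag{4}$$
with $H_m(z)=0$ if $m>K$ or $G_K(z)=0$.

**Theorem 1.** Let $x_t,a_t,\ell_t$ depend arbitrarily on earlier periods. With probability at least $1-2^{-4D}$, the following holds for every $n$, every policy $g$, and every family $\mathcal A$ of disjoint cells that are regular for $g$. Put $y_t^*=g(x_t)$ if $x_t$ lies in a cell of $\mathcal A$, and $y_t^*=a_t$ otherwise. Then
$$\sum_{t\le n}\big(\ell_t(\hat y_t)-\ell_t(y_t^*)\big)\le50D^2\left(\frac{|\mathcal A|+1}{\eta}+\eta n\right).$$
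Each period takes $\tilde O(1/\eta)$ arithmetic operations.

### 4.2 Regret Analysis

Let $\mathbb E_t$ denote expectation over the draws $U,V$ of period $t$, given everything before them, including $\ell_t$. Let
$$W_m=\mathbb E_{q_t}\big[(1+v_m/\lambda_m)^{-1}\big].$$

**Lemma 2 (Cost of shading).** $\mathbb E_{q_t}Y_M-\mathbb E_t\hat y_t\le3M^2\eta$.

**Lemma 3 (Single-period bound).** We always have $1+v_m/\lambda_m>0$. There is a number $b_t$, not depending on $U,V$, such that for every code $w$,
$$\sum_m\mathbb E_tv_m(w)\le\Psi_t(Y_M(w))-b_t,\qquad\sum_m\lambda_m(1-\mathbb E_tW_m)\ge\mathbb E_t\Psi_t(\hat y_t)-b_t.$$

The first inequality says that the estimates are optimistic for every code. The second contains no variance term, because shading cancels it. A potential argument in Appendix B turns the two lemmas into Theorem 1.

## 5 Unknown Smoothness

The best rate in Theorem 1 is about $\sqrt{S(g)/T}$, which depends on the comparator. We now remove this dependence for oblivious environments.

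### 5.1 Algorithm

An *incumbent* runs at a low rate. Faster *challengers* try to improve on it, each within a random territory small enough to be affordable. The rate doubles only when the challengers have already earned enough to pay for the next phase.

Let $J=\lfloor\frac12\log_2T\rfloor$. For $0\le j<J$ set $\eta_j=2^{j-J}$ and $R_j=\eta_jT$. A *slot* is a pair $(i,k)$ with $0\le i\le D$ and $0\le k<J$. There are $Q=(D+1)J$ slots. Put $P=450D^3$ and $\Theta=(2Q+10)P$.

> **Algorithm 2: Incumbent and Challengers.** For phases $j=0,1,\dots$:
>
> Start a fresh incumbent, which is Algorithm 1 with rate $\eta_j$. For each slot $(i,k)$ with $k\ge j$, start a fresh challenger, which is Algorithm 1 with rate $\eta_k$. Its territory contains each cell of depth $i$ independently with probability $F_k=\eta_j/\eta_k$. Set $\hat Z=0$. In each period $t$:
>
> 1. The incumbent proposes an action $a_t$.
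> 2. Independently, draw $\sigma_t$. It equals *control* with probability $1/2$, and each slot with probability $1/(2Q)$.
> 3. If $\sigma_t$ is control, play $a_t$ and update the incumbent.
> 4. Suppose $\sigma_t=(i,k)$ with $k\ge j$, the depth-$i$ cell of $x_t$ is in that challenger's territory, and this cell has had at most $F_kT$ visits in the phase, counting the present one. Then the challenger acts, with default $a_t$, and is updated.
> 5. In all other cases, play $a_t$ and update no learner.
> 6. Add $\xi_t\ell_t(\hat y_t)$ to $\hat Z$, where $\xi_t=1$ in control periods and $\xi_t=-1$ otherwise. If $\hat Z\ge\Theta R_j$, the phase is *completed* and the next one starts.

Phase $J-1$ is never completed, since $\Theta R_{J-1}>T$. Territories can be sampled as cells are first visited, so a period takes $\tilde O(\sqrt T)$ operations.

### 5.2 Regret Analysis

**Theorem 2.** For every oblivious environment and every policy $g$, with probability $1-O(1/T)$, Algorithm 2 satisfies
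$$\mathrm{Reg}_T(g)=O\big(\sqrt{S(g)T}\,\log^{10}T\big).$$
The same bound holds in expectation.

Combining this with Lemma 1(b) gives the main result.

**Corollary 1.** For every oblivious environment, all $\alpha,L$ and all $f\in\mathcal H(\alpha,L)$, Algorithm 2 has $\mathbb E\,\mathrm{Reg}_T(f)=\tilde O(T\varepsilon_*)$, where
$$T\varepsilon_*=\begin{cases}(LT)^{d/(d+\alpha)}&\text{for semi-Lipschitz losses},\\ LT^{1-\alpha/d}&\text{for Lipschitz losses and }d\ge2\alpha,\\ \sqrt{L^{d/\alpha}T}&\text{for Lipschitz losses and }d<2\alpha.\end{cases}$$
By Proposition 1, each bound is optimal up to logarithmic factors.

To prove Theorem 2, fix $g$ and write $S=S(g)$. We may assume $S\le T/4$, since the bound is trivial otherwise. Let $k^*$ be the least $k$ with $S\le\eta_k^2T$. Then
$$S/\eta_{k^*}\le R_{k^*},\qquad\sqrt{ST}\le R_{k^*}\le2\sqrt{ST},\qquad1/\eta_k\le\sqrt T\le R_j\ \text{ for all }j,k.\tag{5}$$
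Let $\rho_j$ be the regret against $g$ during phase $j$.

**Good event.** Appendix C defines an event $\mathcal E$ of probability $1-O(1/T)$. On it, all copies of Algorithm 1 meet their guarantees, and the slots and territories are representative samples.

**Phases with too small a rate.** If $g$ gains much over the incumbent in a single cell, the challenger with rate $\eta_j$ and full territory collects a share of that gain. If the gain is spread over many cells, a random territory contains its share. In either case the phase ends.

**Lemma 4.** On $\mathcal E$, every phase $j<k^*$ has $\rho_j=O(D^9)R_{k^*}$.

**Phases with a sufficient rate.** Here each completed phase pays for its successor.

**Lemma 5.** On $\mathcal E$, every phase $j\ge k^*$ has $\rho_j\le(Q+3)PR_j$. If the phase is completed, then $\rho_j\le-2(Q+3)PR_j$.

Since $R_{j+1}=2R_j$, the phases $j\ge k^*$ contribute at most $(Q+3)PR_{k^*}$ in total. There are fewer than $D$ earlier phases. Theorem 2 now follows from (5), and the complement of $\mathcal E$ adds $O(1)$ to the expectation.

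## 6 Reactive Environment

Theorem 1 and Lemma 1 attain the rate $T\varepsilon_*$ in a reactive environment when $\alpha$ and $L$ are known. The next theorem shows that these rates cannot be attained simultaneously, and that Algorithm 1 gives the best possible trade-off.

**Theorem 3.** Let $p\ge\kappa$ and $\sqrt T\le B\le T\varepsilon_*$. Put
$$\varepsilon_B=\min\{1,(L^p/B)^{1/(p+1-\kappa)}\}.$$

(a) Run Algorithm 1 with the largest admissible $\eta\le B/T$. In every reactive environment, with probability at least $1-1/T$, its regret is $\tilde O(B)$ against all constant policies and $\tilde O(T\varepsilon_B)$ against all of $\mathcal H(\alpha,L)$.

(b) Under upward feedback, suppose an algorithm has expected regret at most $B$ against constant policies in every oblivious environment. Then in some reactive environment,
$$\mathbb E\sup_{f\in\mathcal H(\alpha,L)}\mathrm{Reg}_T(f)\ge T\varepsilon_B/768.$$

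The environment in (b) keeps the loss at each context unchanged until the learner probes there. The learner cannot distinguish this from independent noise, while a policy chosen in hindsight can exploit it.

## 7 Comments and Conclusion

Against an oblivious environment, one-sided feedback and unknown smoothness together cost only logarithmic factors. Against a reactive environment, the optimal rate for each single class remains attainable, but adaptation has a polynomial price.

We have not optimized the power of the logarithm, and we treat only $\alpha\le1$. Theorem 3(b) concerns the general loss classes of Assumption 2 under upward feedback. Whether the same trade-off holds for the specific losses of the two auctions remains open.

## References

1. A. Agarwal, H. Luo, B. Neyshabur, R. Schapire. Corralling a band of bandit algorithms. COLT, 2017.
2. P. Auer, C.-K. Chiang. An algorithm with nearly optimal pseudo-regret for both stochastic and adversarial bandits. COLT, 2016.
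3. P. Auer, P. Gajane, R. Ortner. Adaptively tracking the best bandit arm with an unknown number of distribution changes. COLT, 2019.
4. N. Cesa-Bianchi, P. Gaillard, C. Gentile, S. Gerchinovitz. Algorithmic chaining and the role of partial feedback in online nonparametric learning. COLT, 2017.
5. N. Cesa-Bianchi, C. Gentile, Y. Mansour. Regret minimization for reserve prices in second-price auctions. IEEE Trans. Inf. Theory, 2015.
6. K. Eldowa, P. Gaillard. Contextual non-convex bandit optimization with two-point feedback. arXiv:2611.18965, 2026.
7. D. Foster, A. Krishnamurthy, H. Luo. Open problem: Model selection for contextual bandits. COLT, 2020.
8. Y. Gur, A. Momeni, S. Wager. Smoothness-adaptive contextual bandits. Operations Research, 2022.
9. H. Hadiji. Polynomial cost of adaptation for X-armed bandits. NeurIPS, 2019.
10. Y. Han, Z. Zhou, A. Flores, E. Ordentlich, T. Weissman. Learning to bid optimally and efficiently in adversarial first-price auctions. arXiv:2007.04568, 2020.
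11. Y. Han, Z. Zhou, T. Weissman. Optimal no-regret learning in repeated first-price auctions. Operations Research, 2025.
12. E. Hazan, N. Megiddo. Online learning with prior knowledge. COLT, 2007.
13. I. Kuzborskij, N. Cesa-Bianchi. Locally-adaptive nonparametric online learning. NeurIPS, 2020.
14. A. Locatelli, A. Carpentier. Adaptivity to smoothness in X-armed bandits. COLT, 2018.
15. T. Marinov, J. Zimmert. The Pareto frontier of model selection for general contextual bandits. NeurIPS, 2021.
16. M. Martin, P. Mertikopoulos, T. Rahier, H. Zenati. Nested bandits. ICML, 2022.
17. G. Neu. Explore no more: Improved high-probability regret bounds for non-stochastic bandits. NeurIPS, 2015.
18. A. Rakhlin, K. Sridharan, A. Tewari. Online learning via sequential complexities. JMLR, 2015.
19. H. Wang, X. Li, K. Talluri. Learning to sell a focal-ancillary combination. arXiv preprint, 2022.
20. Y. Wang, J. Jiang. Adaptive bidding policies for first-price auctions with budget constraints under non-stationarity. arXiv:2604.03103, 2026.
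21. C.-Y. Wei, H. Luo. Non-stationary reinforcement learning without prior knowledge: An optimal black-box approach. COLT, 2021.
22. F. Willems, Y. Shtarkov, T. Tjalkens. The context-tree weighting method: Basic properties. IEEE Trans. Inf. Theory, 1995.
23. M. Zhang. Preprint on switching regret for multi-armed bandits with an oblivious adversary, 2026. Cited from memory; no result of it is used.

## Appendix A: Proofs for Section 3

### A1 Proof of Lemma 1

A cell of depth $r$ has diameter at most $2^{1-r/d}$. So $f$ oscillates on it by at most $2L2^{-r/p}$.

(a) Let $b=\lceil p\log_2(L/\varepsilon)\rceil$. Since $(L/\varepsilon)^p\le T\varepsilon_*^{2-\kappa}\le T$, we have $b\le D$. On each cell of depth $b$, let $g$ equal the infimum of $f$. Then $0\le f-g\le2\varepsilon$.

On a cell of depth $r<b$, the oscillation of $g$ is at most $2\varepsilon2^{(b-r)/p}\le2\varepsilon2^{(b-r)/\kappa}$. At depths $r\ge b$ it is zero. Hence all cells of depth $a$ are regular if $2^a\ge2^b(2\varepsilon)^\kappa$ or $a=b$. The least such $a\ge0$ has $2^a\le16L^p\varepsilon^{\kappa-p}$.

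(b) If $p\ge\kappa$, take $\varepsilon=\varepsilon_*$ in (a). Otherwise $p<\kappa=2$, and we define $g$ as above with $b=D$. Then $f-g\le2(L^p/T)^{1/p}\le2\varepsilon_*$. All cells of depth $\min(D,\lceil p\log_2(2L)\rceil)$ are regular, because $2^{-2m/p}\le2^{-m}$. Thus $S(g)\le8L^p=8T\varepsilon_*^2$. ∎

### A2 Proof of Proposition 1

We use the following *packing fact*. For $h\le1$, the grid of spacing $(h/L)^{1/\alpha}$ in the cube has at least $(L/h)^p$ points. Any assignment to these points of values in a subinterval of $[0,1]$ of length $h$ extends to a member of $\mathcal H(\alpha,L)$, by McShane's extension and clipping.

In each case we construct a random oblivious environment. Averaging then gives a fixed one.

*Case $\kappa=1$.* Let $h=\varepsilon_*/4$ and cycle through the grid. It has at least $T\varepsilon_*$ points, so each is visited at most $\lceil1/\varepsilon_*\rceil\le1/(2h)$ times.

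Let the reward, which is one minus the loss, be $y\mathbf 1\{y\le\beta_t\}$. Here, independently, $\beta_t=1-h$ with probability $h$ and $\beta_t=1$ otherwise. This is a second-price auction with the single bid $\beta_t$. It is also a first-price auction with value $1$ and competing bid $1-\beta_t$.

Every action has expected reward at most $1-h$. At each grid point, with probability at least $1/2$ all the $\beta_t$ equal $1$. The policy that plays $1$ at those points and $1-h$ at the others earns at least $T(1-h/2)$ in expectation. The regret is at least $Th/2$.

*Case $\kappa=2$.* Let $\ell_t(y)=\frac12+\zeta_t(y-\frac12)$ with independent uniform signs $\zeta_t$. The learner's expected loss is $T/2$.

If $p\ge2$, take $h=\varepsilon_*$ and use $T$ distinct grid points. The best policy with values $\frac12\pm\frac h2$ gains $Th/2$.

If $p<2$, take $h=1$ and cycle through $N=\lceil L^p\rceil\le T$ points. By Khintchine's inequality, the best policy gains at least $\frac N2\sqrt{\lfloor T/N\rfloor/2}\ge\sqrt{NT}/4\ge T\varepsilon_*/4$ in expectation. ∎

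## Appendix B: Proofs for Section 4

The objective defining $q_t$ is strictly convex. Its entropy term at level $M$ has slope $-\infty$ at the boundary of the simplex. Hence $q_t$ is unique and has full support.

### B1 Proof of Lemma 2

Inequality (1) passes to quantiles, so $0\le y_m(u)-y_{m-1}(u)\le3\cdot2^{-m}$. Also, $y_M(U)$ has the law of $Y_M$, and $m>I$ exactly when $UV\le\gamma_m$. Since
$$\mathbb P(UV\le\gamma_m)=\gamma_m\big(1+\log(1/\gamma_m)\big)\le M\gamma_m,$$
we obtain $\mathbb E[y_M(U)-y_I(U)]\le\sum_m3\cdot2^{-m}M\gamma_m=3M^2\eta$. ∎

### B2 Proof of Lemma 3

We omit the argument $z$. Recall that $\pi=\mathbb P(U\le G_I)$.

**Downward feedback.** Take $b_t=0$. We have $v_m\ge0$, and the first inequality follows from $\mathbb E_t\hat\nu\le\nu$.

Here $0=G_0\le\dots\le G_M$. Given $U=u\in(G_{m-1},G_m]$, the point $z$ is revealed exactly when $uV>\gamma_m$. Therefore
$$\pi=\sum_m\int_{G_{m-1}}^{G_m}(1-\gamma_m/u)_+\,du.$$

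Let $\tau=\sum_m(G_m-G_{m-1})/(\pi+\gamma_m)$. We claim that $\pi\tau\ge\pi$. This is clear if $\tau\ge1$. If $\tau<1$, then $G_m/(\pi+\gamma_m)\le\tau<1$ for every $m$, because $\gamma_m$ increases with $m$. The $m$th integrand is then at most $\pi/(\pi+\gamma_m)$, which gives $\pi\le\pi\tau$.

By (1), the sum of $\nu$ over $(Y_{m-1},Y_m]$ is at most $\lambda_m\gamma_m$, for both values of $\kappa$. The function $v\mapsto v/(1+v/\lambda_m)$ is concave on $[0,\infty)$ and vanishes at $0$. Apply Jensen's inequality with weights $\nu/(\lambda_m\gamma_m)$, placing the remaining weight at $0$. This gives
$$\lambda_m\Big(1-\frac1{1+v_m/\lambda_m}\Big)=\frac{v_m}{1+v_m/\lambda_m}\ge\sum_{Y_{m-1}<z\le Y_m}\frac{\nu\,\mathbf 1\{\hat y_t\text{ reveals }z\}}{\pi+\gamma_m}.$$
Take both expectations and sum over $m$:
$$\sum_m\lambda_m(1-\mathbb E_tW_m)\ge\sum_z\nu\pi\tau\ge\sum_z\nu\pi=\mathbb E_t\Psi_t(\hat y_t).$$

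**Upward feedback.** Here $\kappa=1$, $\lambda_m=6/\gamma_m$ and $1=G_0\ge\dots\ge G_M$. By the choice of $K$, we have $G_{m-1}>\gamma_m$ for $1\le m\le K$. We first show that
$$\pi\ge G_K+\sum_{m=1}^K\gamma_m\Big(1-\frac{G_m}{G_{m-1}}\Big),\qquad\text{and}\qquad\pi\ge\gamma_K\ \text{ if }K\ge1.\tag{6}$$

If $U\le G_K$, then $UV\le\gamma_{K+1}$. So $I\le K$ and $z$ is revealed. If $G_m<U\le G_{m-1}$ for some $m\le K$, and $V\le\gamma_m/G_{m-1}$, then $I\le m-1$ and $z$ is again revealed. These events are disjoint, which proves the first bound. For the second, $U\le\gamma_K$ implies $I\le K-1$ and $U<G_{K-1}\le G_I$.

From (4) we have $|H_m|\le1$ and $\mathbb E_{q_t}H_m=0$. Telescoping gives
$$\sum_mH_m=\mathbf 1\{Y_K<z\}-G_K.$$
When $G_K=0$, this identity holds because $q_t$ has full support. For $m\le K$ and $G_K>0$, the two events in (4) are nested, so
$$\mathbb E_{q_t}H_m^2=G_K^2\Big(\frac1{G_m}-\frac1{G_{m-1}}\Big)\le\pi\Big(1-\frac{G_m}{G_{m-1}}\Big).\tag{7}$$
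Here we used $G_K\le G_m$ and $G_K\le\pi$.

Take $b_t=\sum_z\nu(1-G_K)$. By (6) we have $\pi>0$, so $\mathbb E_t\hat\nu=\nu$. Since $Y_K\le Y_M$,
$$\sum_m\mathbb E_tv_m=\sum_z\nu\big(G_K-\mathbf 1\{Y_K<z\}\big)\le\Psi_t(Y_M)-b_t.$$

By (6), $|v_m|\le2/\gamma_m=\lambda_m/3$. In particular $1+v_m/\lambda_m>0$. For $|x|\le1/3$ we have $(1+x)^{-1}\le1-x+2x^2$. Also $\mathbb E_{q_t}v_m=0$, and Cauchy–Schwarz with $\sum_z\nu\le2$ gives $\mathbb E_tv_m^2\le2\sum_z\nu H_m^2/\pi$. Hence
$$\lambda_m(1-\mathbb E_tW_m)\ge-\frac4{\lambda_m}\sum_z\frac{\nu\,\mathbb E_{q_t}H_m^2}{\pi}.$$
Now use $4/\lambda_m\le\gamma_m$, then (7), then (6):
$$\sum_m\lambda_m(1-\mathbb E_tW_m)\ge-\sum_z\nu(\pi-G_K)=\mathbb E_t\Psi_t(\hat y_t)-b_t.\qquad∎$$

### B3 Proof of Theorem 1

**Potential.** Let $\Phi_t$ be the minimum of the objective in Step 1 after period $t$, so that $\Phi_0=0$. Since $q_t$ is an interior minimizer, the objective before period $t$, evaluated at any $q$, equals
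$$\Phi_{t-1}+2\sum_m\lambda_m\mathrm{KL}(q^m\|q_t^m).$$
For any function $X$ of $w_m$, the Gibbs inequality states that
$$\mathbb E_qX+\lambda_m\mathrm{KL}(q^m\|q_t^m)\ge-\lambda_m\log\mathbb E_{q_t}e^{-X/\lambda_m}.$$
For each $m$, apply it once to $X=\lambda_m\log(1+v_m/\lambda_m)$ and once to $X=Y_{m-1}-Y_m$. In the second case, Hoeffding's lemma bounds the right side below by $\mathbb E_{q_t}X-9\cdot4^{-m}/(8\lambda_m)\ge\mathbb E_{q_t}X-\eta$. Thus
$$\Phi_t-\Phi_{t-1}\ge-\mathbb E_{q_t}Y_{t,M}-M\eta-\sum_m\lambda_m\log W_{t,m}.\tag{8}$$
Evaluating the objective at a single code $w$ gives
$$\Phi_n\le\sum_{t\le n}c_t(w)+2\sum_m\lambda_m\log\frac1{\mu^m(w_m)}.\tag{9}$$

**Concentration.** Let $\delta=2^{-4D}/(2M+1)$, so that $\log(1/\delta)\le4D$. For positive adapted variables $X_t$, the product $\prod_tX_te^{1-\mathbb E_tX_t}$ is a supermartingale, because $xe^{1-x}\le1$.

By Ville's inequality and a union bound, with probability at least $1-2^{-4D}$ the following hold for all $n$, $m$ and $w_m$:
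$$\sum_{t\le n}\log W_{t,m}\le\sum_{t\le n}(\mathbb E_tW_{t,m}-1)+4D,$$
$$\sum_{t\le n}\log\Big(1+\frac{v_{t,m}(w)}{\lambda_m}\Big)\le\sum_{t\le n}\frac{\mathbb E_tv_{t,m}(w)}{\lambda_m}+4D+\log\frac1{\mu^m(w_m)},$$
$$\sum_{t\le n}\big(\ell_t(\hat y_t)-\mathbb E_t\ell_t(\hat y_t)\big)\le\frac{\eta n}8+\frac{4D}\eta.$$
The second line uses failure probability $\delta\mu^m(w_m)$ for each prefix. The third uses the exponential supermartingale given by Hoeffding's lemma.

Insert the first two lines into (8) and (9), and apply Lemma 3. The terms $b_t$ cancel. By (2), Lemma 2 and the third line, every code satisfies
$$\sum_{t\le n}\big(\ell_t(\hat y_t)-\ell_t(Y_{t,M}(w))\big)\le(3M^2+M+1)\eta n+\frac{4D}\eta+\sum_m\lambda_m\Big(8D+3\log\frac1{\mu^m(w_m)}\Big).\tag{10}$$

**The comparator's code.** Label the cells of $\mathcal A$ active, their strict ancestors split, and all other cells reached default. This labels at most $1+2D|\mathcal A|$ cells.

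On a level-$m$ subcell $C$ of an active cell, choose the digit so that $Y_m=2^{-m}\lfloor2^m\inf_Cg\rfloor$. These values increase with $m$. Regularity gives $0\le g-Y_m<2\cdot2^{-m}$ on $C$ for $m\ge1$, and the same bound is trivial for $m=0$. So the required digits lie in $\{0,1,2,3\}$.

For this code $0\le y_t^*-Y_{t,M}\le2\eta$ in every period. Hence $\ell_t(Y_{t,M})\le\ell_t(y_t^*)+2\eta$. Moreover,
$$\log\frac1{\mu^m(w_m)}\le(1+2D|\mathcal A|)\log3+2^{\kappa m+1}|\mathcal A|\log4.$$
We have $\sum_m\lambda_m\le6/\eta$ and $\sum_m\lambda_m2^{\kappa m}=6M/\eta$. Since $M\le D$ and $D\ge2$, inequality (10) bounds the regret by $90D(|\mathcal A|+1)/\eta+5D^2\eta n$. This is at most the stated bound.

**Computation.** By (3) and (4), we can write $c_t=\sum_mc_{t,m}(Y_{m-1},Y_m)$. Prefix sums over $z$ tabulate these functions in $\tilde O(1/\eta)$ operations.

By the chain rule, the regularizer puts weight $\Lambda_m=2\sum_{r\ge m}\lambda_r$ on the conditional relative entropy at level $m$. Minimizing from level $M$ down to level $1$ therefore replaces the choices at level $m$ by the soft minimum
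$$\mathrm{smin}_mX=-\Lambda_m\log\mathbb E\,e^{-X/\Lambda_m},$$
where the expectation is over uniform choices. Soft minima add over independent choices.

Consider an active cell of depth $i$, a level-$m$ subcell $C$, and a preceding value $y$. With $y'=\min(1,y+2^{-m}e)$ and the soft minimum taken over the digit $e$, its value is
$$\mathcal V^i_m(C,y)=\mathrm{smin}_m\Big[\sum_{s<t:\,x_s\in C}c_{s,m}(y,y')+\sum_{C'}\mathcal V^i_{m+1}(C',y')\Big].$$
Here $C'$ ranges over the level-$(m+1)$ subcells inside $C$, and $\mathcal V^i_{M+1}=0$.

The value of a cell awaiting its label is $\mathrm{smin}_1$ over the allowed labels. Their costs are the accumulated cost of the default, the sum of $\mathcal V_1^i(\cdot,0)$ over the level-$1$ subcells, and the sum of the children's values.

Unvisited cells have value $0$, and a period changes $O(D^2/\eta)$ entries. Under $q_t$ each choice has the Gibbs probabilities of its soft minimum. One forward pass through the cells containing $x_t$ therefore gives the laws of all the $Y_m$, and from them $\pi$ in closed form. ∎

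## Appendix C: Proofs for Section 5

### C1 The good event

Fix a partition $\mathcal P$ into $S$ cells that are regular for $g$. Fix a phase $j$ and condition on the history before it. For the analysis, let the phase run until period $T$, ignoring its stopping rule. The actual phase is an initial segment of this run. All sums start at its first period.

Define
$$\Delta_t=\ell_t(a_t)-\ell_t(g(x_t)),\qquad Z(n)=\sum_{t\le n}\big(\ell_t(a_t)-\ell_t(\hat y_t)\big).$$
The regret up to period $n$ is $\sum_{t\le n}\Delta_t-Z(n)$. Write $Z=\sum_\sigma Z^\sigma$, where $Z^\sigma$ collects the periods in which challenger $\sigma$ acts. Checking control and non-control periods separately gives
$$\hat Z(n)-Z(n)=\sum_{t\le n}\xi_t\ell_t(a_t).$$

For $C\in\mathcal P$, let $n_C$ be its number of visits in the extended run. Put
$$\Gamma_C(n)=\sum_{t\le n,\ x_t\in C}\Delta_t,\qquad\Gamma^\sigma_C(n)=\sum_{t\le n,\ x_t\in C,\ \sigma_t=\sigma}\Delta_t.$$

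If $j<k^*$, write $F=F_{k^*}=R_j/R_{k^*}$ and $b=3\Theta R_j$. Call $C$ *light* if $n_C\le FT$, and *heavy* otherwise. Let $\mathcal L_i$ be the set of light cells of $\mathcal P$ of depth $i$. For $C\in\mathcal L_i$, say that $C$ is *selected* if it lies in the territory of $(i,k^*)$, and put
$$X_C(n)=\min\Big\{b,\ \big(\Gamma_C^{(i,k^*)}(n)-P/\eta_{k^*}\big)_+\Big\}.$$

The event $\mathcal E$ requires the following in every phase and for every $n$.

- **(E1)** The conclusion of Theorem 1 holds for the incumbent on the control periods, and for each challenger on the periods in which it acts.
- **(E2)** Both $|\hat Z(n)-Z(n)|$ and $|\sum_{t\le n}\xi_t\Delta_t|$ are at most $P\sqrt T$. For all $C\in\mathcal P$ and all slots $\sigma$, we have $|\Gamma_C^\sigma(n)-\Gamma_C(n)/(2Q)|\le P\sqrt{n_C}$.
- **(E3)** Each challenger $(i,k)$ acts at most $8DF_kT$ times.
- **(E4)** If $j<k^*$, then for every depth $i$,
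$$\sum_{C\in\mathcal L_i\text{ selected}}X_C(n)\ge\frac F2\sum_{C\in\mathcal L_i}X_C(n)-6Db.$$

For (E1), the incumbent's training periods are fixed once the $\sigma_t$ are fixed. A challenger's periods and inputs are fixed once we also fix the territories and the incumbent's random draws. So each copy fails with probability at most $2^{-4D}$.

For (E2), the sums are martingales with increments bounded by $1$, because $\sigma_t$ is independent of $a_t$ and of the past. By Azuma's inequality, each bound fails with probability at most $2^{-8D}$.

For (E3), the count is at most the sum, over the cells in the territory, of their visit counts truncated at $F_kT$. This is a sum of independent terms in $[0,F_kT]$ with total mean at most $F_kT$. Its exponential moment at parameter $1/(F_kT)$ is at most $e^2$. So the bound fails with probability at most $e^{2-8D}\le2^{-8D}$.

For (E4), recall that the incumbent is updated only in control periods and that the environment is oblivious. Hence the numbers $X_C(n)$ are determined by the $\sigma_t$ and the incumbent's draws, and **they are independent of the territories**. Condition on these numbers. For $0\le x\le b$ we have $1-F+Fe^{-x/b}\le e^{-Fx/(2b)}$. Markov's inequality then bounds each failure probability by $e^{-6D}\le2^{-8D}$.

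Over all phases there are $O(D^3)$ copies of Algorithm 1 and $O(T^2D^3)$ other inequalities. Thus $\mathbb P(\mathcal E)=1-O(1/T)$.

We record one consequence. By (E1), (E3), (5) and $\eta_kF_kT=R_j$, every challenger $\sigma=(i,k)$ and every $\mathcal A\subseteq\mathcal P$ satisfy
$$Z^\sigma(n)\ge\sum_{t\le n:\ \sigma\text{ acts},\ x_t\in\bigcup\mathcal A}\Delta_t-\frac{P|\mathcal A|}{\eta_k}-PR_j.\tag{11}$$
Taking $\mathcal A=\emptyset$ gives $Z^\sigma(n)\ge-PR_j$, and so $Z(n)\ge-QPR_j$.

In the next two proofs, all quantities are evaluated at the last period of the actual phase.

### C2 Proof of Lemma 4

The stopping rule gives $\hat Z\le\Theta R_j+1$. By (E2), $Z\le(\Theta+2P)R_j$. Every $Z^\sigma$ is at least $-PR_j$, so each challenger satisfies
$$Z^\sigma\le(\Theta+2P+QP)R_j\le(2\Theta-2P)R_j.\tag{12}$$

**No single cell has a large gain.** Challenger $(0,j)$ acts whenever its slot is drawn. Apply (11) with $\mathcal A=\{C\}$, and use (12) and (5). This gives $\Gamma_C^{(0,j)}\le2\Theta R_j$. By (E2), every $C\in\mathcal P$ and every slot $\sigma$ then satisfy
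$$\Gamma_C/(2Q)\le b,\qquad\Gamma_C^\sigma\le b.$$
In particular, the truncation at $b$ in the definition of $X_C$ has no effect.

**Heavy cells.** There are at most $1/F$ heavy cells. Together they contribute at most $b/F=3\Theta R_{k^*}$ to $\sum_C\Gamma_C/(2Q)$.

**Light cells.** In a selected cell of $\mathcal L_i$ the visit limit never binds. So challenger $(i,k^*)$ acts there whenever its slot is drawn. Apply (11) to the family of selected cells of $\mathcal L_i$ with $X_C>0$. With (12), this gives
$$\sum_{C\in\mathcal L_i\text{ selected}}X_C\le Z^{(i,k^*)}+PR_j\le b.$$
By (E4), it follows that $\sum_{C\in\mathcal L_i}X_C\le14Db/F=42D\Theta R_{k^*}$.

By (E2), each light cell has $\Gamma_C/(2Q)\le X_C+P/\eta_{k^*}+P\sqrt{n_C}$. Sum over all cells, using $\sum_C\sqrt{n_C}\le\sqrt{ST}$ and (5):
$$\sum_t\Delta_t\le2Q\big(3\Theta+42D(D+1)\Theta+2P\big)R_{k^*}.$$
Since $Q=O(D^2)$ and $\Theta=O(D^5)$, the right side is $O(D^9)R_{k^*}$. Finally, $\rho_j\le\sum_t\Delta_t+QPR_j$. ∎

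### C3 Proof of Lemma 5

For $j\ge k^*$ we have $(S+1)/\eta_j\le2R_j$. By (E1) with $\mathcal A=\mathcal P$, the sum of $\Delta_t$ over control periods is at most $150D^2R_j\le PR_j$. Hence, by (E2),
$$\sum_t\Delta_t=2\sum_{t\text{ control}}\Delta_t-\sum_t\xi_t\Delta_t\le3PR_j.$$
The first claim follows from $Z\ge-QPR_j$. If the phase is completed, (E2) gives $Z\ge(\Theta-P)R_j$. Then $\rho_j\le(4P-\Theta)R_j=-2(Q+3)PR_j$. ∎

## Appendix D: Proofs for Section 6

### D1 Proof of Theorem 3(a)

We have $B/(2T)\le\eta\le B/T$ and $T/B\le B$. So Theorem 1 gives regret $\tilde O(B+S(g)T/B)$ for all $g$ at once. Constant policies have size $1$, which proves the first bound.

The second bound is trivial if $\varepsilon_B=1$. Otherwise $B\le T\varepsilon_*$ implies $\varepsilon_*\le\varepsilon_B<1$. Lemma 1(a) with $\varepsilon=\varepsilon_B$ gives $S(g)\le16B\varepsilon_B$, at an approximation cost of $2T\varepsilon_B$. Since $B\le T\varepsilon_B$, the claim follows. ∎

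### D2 Proof of Theorem 3(b)

**Losses.** Let $h=\varepsilon_B/48$ and write $u=1-y$. For a bit $\zeta$ define
$$\ell^\zeta(y)=\tfrac12+\min(u,h)-\zeta\varphi(u),$$
with the following choices:

- If $\kappa=1$, take $\varphi(u)=\frac12\mathbf 1\{u>h\}$, $A=\frac12$ and $r=h$.
- If $\kappa=2$, take $\varphi(u)=\min((u-h)_+,2h)$, $A=2h$ and $r=\frac14$.

These losses satisfy Assumption 2. In both cases $\varphi\le A=\varphi(3h)$, $rA=h/2$ and $r\le1/4$. Call an action a *probe* if $u>h$. A probe reveals $\zeta$, and any other action reveals nothing about it.

**Contexts.** Let $N=\min(T,\lceil16rB/h\rceil)$. Since $p\ge\kappa$,
$$\big(L/(3h)\big)^p\ge16B(3h)^{1-\kappa}\ge16rB/h.$$
By the packing fact, there are $N$ contexts on which $\mathcal H(\alpha,L)$ realizes every assignment of the values $1$ and $1-3h$. Visit each of them $n=\lfloor T/N\rfloor$ times in a fixed order. Use the constant loss $1/2$ in the remaining periods.

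**An oblivious environment.** Draw an independent Bernoulli($r$) bit in every period. Relative to the constant action $1$, a probe costs at least $h-rA=h/2$ in expectation, and any other action costs at least $0$. By hypothesis, the expected number of probes is therefore at most $2B/h$.

**A reactive environment.** Give each context its own sequence of independent Bernoulli($r$) bits. Use its current bit at every visit, and move to the next bit only after a probe at that context.

Each probe again reveals a fresh Bernoulli($r$) bit. So the learner's actions and incurred losses have the same law as in the oblivious environment. In particular, its expected total loss is at least $T/2$, and it makes at most $2B/h$ probes in expectation.

Fix a context $x$. Let $\tau_l$ be the number of periods in which its $l$th bit $\zeta_l$ is used, and let $K_x$ be the number of bits used. Then $\sum_l\tau_l=n$. The length $\tau_l$ is settled before $\zeta_l$ is seen, so the two are independent.

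Relative to a loss of $1/2$ per period, the better of the actions $1$ and $1-3h$ gains
$$\Big(A\sum_l\zeta_l\tau_l-hn\Big)_+\ge\sum_l\zeta_l(A\tau_l-hn)_+.$$
The expectation of the right side is at least
$$r(An-hn\,\mathbb EK_x)=hn\big(\tfrac12-r\,\mathbb EK_x\big).$$

If $N=T$, then every $K_x$ equals $1$, and $r\sum_xK_x\le N/4$. Otherwise, $K_x$ exceeds the number of probes at $x$ by at most one, so
$$r\sum_x\mathbb EK_x\le N/4+2rB/h\le3N/8.$$
In either case, the best policy in $\mathcal H(\alpha,L)$ gains at least $hnN/8\ge hT/16=T\varepsilon_B/768$ in expectation. ∎
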